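\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rd}{\mathrm{rd}}
\newcommand{\Lap}{\mathrm{Lap}}
\allowdisplaybreaks

\title{\bf Error floors and the value of one large server in private distributed varying coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimax estimation of the $p$ coefficient functions of a varying coefficient model under federated differential privacy. The setting is that of Xue, Lin and Yu: bounded, well-conditioned covariates, $\alpha$-Sobolev curves with $\alpha>1$, $m$ noisy observations per subject, and fresh data in each round. Server $s$ has $n_s$ subjects and a budget $\epsilon_s\le1$, the parameter $\delta$ is polynomially small, and rates are up to powers of $\log(1/\delta)$. We show that the rates previously stated for this model are not minimax. The two sparse terms carry smaller powers of $p$, and the two dense terms are absent. Call a server small or large when $n_s\epsilon_s$ lies below or above suitable constant multiples of $p\log(1/\delta)$. If all servers are small, the risk has a floor of order $(\sum_sn_s^2\epsilon_s^2/p^2)^{-2\alpha}$. If all are large, this floor disappears. For fixed $p$, with at least $p$ subjects on each server, a single large server removes the floor for the whole federation. Upper and lower bounds match in these three cases. In particular, $K$ small servers together with one server of $O(\log K)$ subjects can outperform both parts by a power of $K$. This gain is attained in two rounds and is impossible in one.
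\end{abstract}

\noindent{\it Keywords:} Differential privacy; Federated learning; Heterogeneous servers; Minimax lower bound; Varying coefficient model.

\section{Introduction}
Longitudinal studies often record a response at many time points, along with covariates that stay fixed for each subject. The varying coefficient model \citep[VCM,][]{HT93} lets the effect of each covariate change over time. When the subjects belong to different hospitals, one may require each hospital to satisfy differential privacy \citep[DP,][]{DMNS06} in everything it releases. This constraint is known as federated DP (FDP).

\citet{XLY24} initiated the study of the VCM under FDP. For servers of equal size they state a minimax rate with four terms. Two of them do not depend on the number $m$ of observations per subject, so the rate has the sparse-to-dense transition familiar from functional mean estimation. They leave optimality for unequal servers open.

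We ask how far these VCM results can be improved. The stated lower bound turns out to be beatable by polynomial factors, and the correct rate has a different structure. Subjects in this model carry no random curve of their own, so only privacy stops the error from falling with $m$. Whether it does so depends on the sizes of individual servers, and not only on a sum of effective sample sizes. Earlier work is reviewed in Appendix~\ref{app_lit}.

\subsection{List of contributions}
All results are under Assumption~\ref{ass} and the conditions \eqref{eq_standing} on the privacy parameters.

First, we find the minimax rate when all servers are small and when all servers are large. The number $p$ of covariates may grow, and sample sizes and budgets may differ across servers. Table~\ref{tab} displays the homogeneous case. In its second row the risk stops improving at $m\asymp(Sn^2\epsilon^2/p^2)^{2\alpha+1}$. Its third row has no such floor.

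Second, we find the minimax rate for federations that mix the two kinds of server, provided that $p$ is fixed and every server has at least $p$ subjects. One large server is then enough to remove the floor, and every small server contributes its full effective sample size. In our protocol the small servers do not estimate the coefficient functions. They select a way of rounding, under which the large server can publish its rounded estimate with no added noise.

Third, we prove that this gain needs the large server to listen to the small ones. If it does not, the federation is no better in rate than the better of its two parts. Thus no combination of separately privatized summaries is optimal in general.

\begin{table}[ht]
\centering
\caption{Rates for $S$ servers with $n$ subjects and budget $\epsilon$ each, up to powers of $\Lambda=\log(1/\delta)$. Our rates are truncated at one. In the notation of \citet{XLY24}, $p=d+1$.}\label{tab}
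\medskip\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{ll}\hline
Setting & Rate\\\hline
Stated by \citet{XLY24} & $p(Snm)^{-\frac{2\alpha}{2\alpha+1}}+p^{\frac{2\alpha+1}{\alpha+1}}(Sn^2m\epsilon^2)^{-\frac{\alpha}{\alpha+1}}+\frac{p}{Sn}+\frac{p^2}{Sn^2\epsilon^2}$\\
Theorem~\ref{thm_minimax}, $n\epsilon\le p\Lambda/6$ & $\big(\frac{p}{Snm}\big)^{\frac{2\alpha}{2\alpha+1}}+\big(\frac{p^2}{Sn^2m\epsilon^2}\big)^{\frac{\alpha}{\alpha+1}}+\big(\frac{p^2}{Sn^2\epsilon^2}\big)^{2\alpha}$\\
Theorem~\ref{thm_minimax}, $n\epsilon\ge C_0p\Lambda$ & $\big(\frac{p}{Snm}\big)^{\frac{2\alpha}{2\alpha+1}}+\big(\frac{p^2}{Sn^2m\epsilon^2}\big)^{\frac{\alpha}{\alpha+1}}$\\\hline
\end{tabular}
\end{table}

\subsection{Notation}
Write $[k]=\{1,\dots,k\}$. The symbol $|\cdot|$ is the Euclidean norm of a vector and the Frobenius norm of a matrix or linear map, $\|\cdot\|_\op$ is the operator norm, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. Let $\{\phi_\ell\}_{\ell\ge1}$ be the real Fourier basis of $L^2([0,1])$, and set $\|f\|_\alpha^2=\sum_\ell\ell^{2\alpha}\langle f,\phi_\ell\rangle^2$. For vector-valued functions, $\|\beta\|_{L^2}^2=\sum_k\|\beta_k\|_{L^2}^2$. A Laplace variable with scale $x$ is written $\Lap(x)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $L$ from Assumption~\ref{ass}. They may also depend on $p$ where we say that $p$ is fixed. The symbols $\lesssim_{\log}$, $\gtrsim_{\log}$ and $\asymp_{\log}$ further hide fixed powers of $\Lambda=\log(1/\delta)$.

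\section{Differential privacy notions and minimax risks}
Two laws $P,P'$ are $(\epsilon,\delta)$-\emph{close} if $P(A)\le e^\epsilon P'(A)+\delta$ and $P'(A)\le e^\epsilon P(A)+\delta$ for all events $A$. Two datasets are \emph{neighbors} if they differ in the record of one subject. A mechanism is $(\epsilon,\delta)$-DP if its output laws on any two neighbors are $(\epsilon,\delta)$-close.

There are $S$ servers. Server $s$ holds $n_s\ge1$ subjects, and $N=\sum_sn_s$. We assume throughout that
\begin{equation}\label{eq_standing}
N\ge8,\qquad 0<\epsilon_s\le1,\qquad 0<\delta\le(Nm)^{-3}.
\end{equation}

\begin{definition}[FDP protocol]\label{def_fdp}
The subjects of each server are divided in advance into $T$ disjoint, possibly empty, batches. In round $t$, server $s$ publishes a message computed from its $t$th batch, the messages of earlier rounds and public randomness. For every value of the last two, the message is an $(\epsilon_s,\delta)$-DP function of the batch.
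\end{definition}

This is Definition 3 of \citet{XLY24} with public randomness added. When $T$ is unrestricted the addition changes nothing, since a server can broadcast the randomness in an extra round. The minimax risk is
\[
\cR=\inf\,\sup\,\E\|\widehat\beta-\beta\|_{L^2}^2 .
\]
The infimum is over all $T$, all FDP protocols and all estimators based on the public information. The supremum is over the distributions described next.

\section{VCM estimation with general servers}\label{sec_general}
\subsection{Problem setup}
Subject $i\in[N]$ has a covariate $G_i\in\R^p$ and observations $(X_{ij},Y_{ij})$, $j\in[m]$, where
\[
Y_{ij}=G_i^\top\beta(X_{ij})+\xi_{ij}.
\]

\begin{assumption}\label{ass}
Fix $\alpha>1$ and $L\ge2$. The families $\{G_i\}$, $\{X_{ij}\}$ and $\{\xi_{ij}\}$ are independent, and each is i.i.d.
\textbf{(a)} The density $f_X$ of $X_{ij}$ on $[0,1]$ satisfies $1/L\le f_X\le L$.
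\textbf{(b)} $G_i\in[-L,L]^p$, and the eigenvalues of $\E G_iG_i^\top$ lie in $[1/L,L]$.
\textbf{(c)} $\|G_i^\top\beta\|_\alpha\le L$ almost surely.
\textbf{(d)} $\E\xi_{ij}=0$ and $\|\xi_{ij}\|_{\psi_2}\le L$.
\end{assumption}

Assumptions 1 and 3 of \citet{XLY24} imply these conditions for a suitable $L$, except that their errors need not be identically distributed. Among our algorithms only Algorithm~\ref{alg_round} uses that property. Conversely, our lower bound uses uniform sampling times and Gaussian errors, and its instances meet their assumptions up to the values of the constants. Parts (b) and (c) give
\begin{equation}\label{eq_total}
\sum_{k=1}^p\|\beta_k\|_\alpha^2\le L\,\E\|G_1^\top\beta\|_\alpha^2\le L^3 .
\end{equation}

The rates are expressed through
\[
\kappa_s=\frac{n_s^2\epsilon_s^2}{p^2},\qquad J_s(r)=\frac{n_s}{p}\wedge\frac{\kappa_s}{r}.
\]
For $\cA\subset[S]$, let $\kappa_\cA$ and $J_\cA(r)$ be the sums of these quantities over $\cA$. Let $r_\cA$ be the positive root of $r^{2\alpha+1}=mJ_\cA(r)$, with $r_\emptyset=0$. For $\cA=[S]$ we write $\kappa$, $J(r)$ and $r_*$. In the homogeneous case, $r_*^{-2\alpha}$ has the order shown in the last row of Table~\ref{tab}.

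\begin{definition}[Small and large servers]
Server $s$ is small if $n_s\epsilon_s\le p\Lambda/6$. It is large if $n_s\epsilon_s\ge C_0p\Lambda$, where $C_0$ is a sufficiently large constant. The set of large servers is $\cL$.
\end{definition}

\subsection{Federated private estimation by gradient descent}
For an integer $r\ge1$, let $\Phi=(\phi_1,\dots,\phi_r)^\top$. Define $B\in\R^{p\times r}$ so that $B\Phi$ is the coordinatewise $L^2(f_X)$-projection of $\beta$ onto the span of $\phi_1,\dots,\phi_r$. Put
\[
\Gamma_i=\frac1m\sum_{j=1}^m\Phi(X_{ij})\Phi(X_{ij})^\top,\qquad y_i=\frac1m\sum_{j=1}^m\Phi(X_{ij})Y_{ij}.
\]
Algorithm~\ref{alg_gd} is a noisy gradient descent whose clipping radius shrinks to the level of the measurement error. There, $\mathrm{clip}_\tau$ is the projection onto the Frobenius ball of radius $\tau$, and $C_R$ is a sufficiently large constant.

\begin{algorithm}[ht]
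\caption{Gradient descent with a shrinking radius}\label{alg_gd}
\begin{algorithmic}[1]
\State Set $\rho=1/(2L^2)$, $\lambda=\{1-1/(4L^4)\}^{1/2}$, $T=\lceil\Lambda/\log(1/\lambda)\rceil$ and $B_0=0$.
\State Give each subject of server $s$ the weight $w_s=J_s(r)/\{n_sJ(r)\}$. Divide $[N]$ into sets $\mathcal I_0,\dots,\mathcal I_{T-1}$ with total weights $W_t\ge1/(2T)$.
\For{$t=0,\dots,T-1$}
\State Set $\tau_t=C_R(pr\lambda^t+\sqrt{pr\Lambda/m})$.
\State Server $s$ sums $\mathrm{clip}_{\tau_t}\{G_i(\Gamma_iB_t^\top G_i-y_i)^\top\}$ over its subjects in $\mathcal I_t$, adds independent $N(0,16\tau_t^2\Lambda/\epsilon_s^2)$ noise to each entry, and publishes the result $M_{s,t}$.
\State $B_{t+1}=B_t-\rho\sum_s(w_s/W_t)M_{s,t}$.
\EndFor
\Ensure $\widehat\beta=B_T\Phi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_gd}
Suppose that Assumption~\ref{ass} and \eqref{eq_standing} hold.
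\begin{enumerate}
\item If $J(r)\ge C_1\Lambda^5(1+r/m)$ for a sufficiently large constant $C_1$, then Algorithm~\ref{alg_gd} is a well-defined FDP protocol, and with probability at least $1-\delta$,
\[
\|\widehat\beta-\beta\|_{L^2}^2\lesssim\frac{\Lambda^5r}{mJ(r)}+r^{-2\alpha}.
\]
\item For any collection of servers, $\cR\lesssim_{\log}1\wedge(r_*^{-2\alpha}+\kappa^{-2\alpha})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with the earlier lower bound]
Theorem~\ref{thm_gd} contradicts the lower bound in Section 5.2 of \citet{XLY24}. Take $S=1$, $\epsilon=1/2$ and $\delta=(nm)^{-3}$. For $p=2$ and $m=n$, their bound is at least of order $1/n$, whereas $\cR=o(n^{-4/3})$. For $m=1$ and $p\asymp\sqrt n$, their bound exceeds our upper bound by a factor $p^{1/(2\alpha+1)}$, up to logarithms.

Two steps of their proof account for this. The dense terms are derived as if each subject had a single response, although the $m$ responses have independent errors. Also, the prior is shrunk by a factor $d$ to satisfy their Assumption 3(c). This multiplies its information in the van Trees inequality by $d^2$, and that factor is omitted. Indeed, by \eqref{eq_total} the total squared bias is $O(r^{-2\alpha})$, with no factor $d$. These remarks do not concern their rates for functional mean estimation.
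\end{remark}

\subsection{Optimality and minimax lower bounds}
\begin{theorem}\label{thm_low}
Suppose that \eqref{eq_standing} holds. Let $\cA$ be a set of small servers, possibly empty, and let $\cB=[S]\setminus\cA$. Consider an FDP protocol, with any number of rounds, in which the mechanisms of the servers in $\cB$ do not depend on messages from $\cA$. Then every estimator satisfies
\[
\sup\E\|\widehat\beta-\beta\|_{L^2}^2\gtrsim(1\vee r_\cB\vee\kappa_\cA)^{-2\alpha},
\]
where the supremum is over Assumption~\ref{ass}. In particular:
\begin{enumerate}
\item for any collection of servers, $\cR\gtrsim1\wedge r_*^{-2\alpha}$;
\item if all servers are small, $\cR\gtrsim1\wedge\kappa^{-2\alpha}$.
\end{enumerate}
\end{theorem}

The two special cases are $\cA=\emptyset$ and $\cA=[S]$, for which the restriction on the protocol is void. In the proof, the covariate takes $p$ orthogonal values. The subjects then fall into $p$ groups with unrelated curves. Changing the curve of one group affects a fraction $1/p$ of the subjects, so a small server reveals little about that curve however accurately it is measured.

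Theorems~\ref{thm_gd} and~\ref{thm_low} match when all servers are small. They also match whenever $r_*\le\kappa$. If $n_s/p<\kappa_s/r$ for some $s$, then $n_s/p>r$, and therefore
\begin{equation}\label{eq_J}
r\wedge(\kappa/r)\le J(r)\le\kappa/r\qquad\text{for all }r>0.
\end{equation}
For $\kappa\ge1$ it follows that $J(r)=\kappa/r$ on $[\kappa,\infty)$. Hence
\begin{equation}\label{eq_dense}
r_*>\kappa\iff m>\kappa^{2\alpha+1},\qquad\text{and in that case}\quad r_*^{2\alpha+2}=m\kappa .
\end{equation}
The next section treats this remaining regime.

\section{VCM estimation with large servers}\label{sec_large}
In the regime \eqref{eq_dense} we have $r_*^3\le m$, so each curve can be smoothed separately. Set $c_i=\Gamma_i^{-1}y_i$ if $\Gamma_i\succeq I/(2L)$, and $c_i=0$ otherwise. From now on the record of subject $i$ is $(G_i,c_i)\in[-L,L]^p\times\R^r$. Covariates outside the cube, which do not occur under the model, are first projected onto it.

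\subsection{Estimation by the large servers alone}
Let $\tau=C_R\Lambda^{3/2}\sqrt{r/m}$. Let $\varrho$ be the Huber loss on $\R^r$, equal to $|z|^2/2$ for $|z|\le2\tau$ and to $2\tau|z|-2\tau^2$ otherwise. For a dataset $D$, let $\widehat B(D)$ be the minimum-norm minimizer of
\[
F_D(A)=\sum_{i\in D}\varrho(c_i-A^\top G_i),\qquad A\in\R^{p\times r}.
\]
Put $\Delta_s=16L^2\tau\sqrt p/n_s$. A dataset $D$ of size $n_s$ is \emph{unstable} if $|\widehat B(D)-\widehat B(D')|>\Delta_s$ for some neighbor $D'$. Let $\mathrm{dist}(D)$ be the Hamming distance from $D$ to the unstable datasets, truncated at $n_s$. Algorithm~\ref{alg_ptr} is an instance of propose-test-release \citep{DL09}.

\begin{algorithm}[ht]
\caption{Averaging of stable local fits}\label{alg_ptr}
\begin{algorithmic}[1]
\State Each server $s\in\cL$, with data $D_s$, tests whether $\mathrm{dist}(D_s)+\Lap(2/\epsilon_s)>2\Lambda/\epsilon_s$.
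\State If so, it publishes $M_s$, obtained by adding independent $N(0,16\Delta_s^2\Lambda/\epsilon_s^2)$ noise to each entry of $\widehat B(D_s)$. Otherwise it publishes $M_s=0$.
\Ensure $\widehat\beta=\sum_{s\in\cL}(\kappa_s/\kappa_\cL)M_s\Phi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_ptr}
Suppose that Assumption~\ref{ass} and \eqref{eq_standing} hold, $\cL\ne\emptyset$ and $r^3\le m$. Algorithm~\ref{alg_ptr} is a one-round FDP protocol, and with probability at least $1-\delta$,
\[
\|\widehat\beta-\beta\|_{L^2}^2\lesssim\Lambda^5\Big(\frac rm+\frac{r^2}{m\kappa_\cL}\Big)+r^{-2\alpha}.
\]
\end{theorem}

\subsection{Estimation with one large server and many small ones}
We now replace $\kappa_\cL$ by $\kappa$. Let $p$ be fixed. Each server groups its subjects into $\lfloor n_s/p\rfloor$ \emph{units} of $p$ subjects. For a unit, let $\mathbf G$ and $\mathbf C$ be the matrices with rows $G_i^\top$ and $c_i^\top$. The unit is \emph{valid} if $\det(\mathbf G)^2\ge L^{-p}/2$, and its estimate is then $\Theta=\mathbf G^{-1}\mathbf C$. We shall see that, given validity, each entry of $\Theta-B$ has mean square at most $\sigma^2=C/m$.

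A large server can publish an output of any length exactly, provided that changing a few subjects cannot alter it. We therefore split the $pr$ entries into blocks, round each block, and let the units of the large server vote. The vote must be decisive in every block at once. A randomly drawn rounding only ensures this with constant probability for each block. The other servers select a good rounding for each block, and for this they need to answer just a few bounded queries per block. They can afford about $\kappa$ blocks. Rounding a block of size $h\approx pr/\kappa$ costs a squared error of order $h/m$ per entry, which gives $r^2/(m\kappa)$ in total.

We use the ball partitions of \citet{CCGGP98}. A \emph{random rounding} of $\R^h$ with radius $R$ is generated by a unit-rate Poisson process of pairs $(z,t)\in\R^h\times(0,\infty)$. It maps $x$ to the center $z$ with the smallest $t$ among those satisfying $|z-x|\le R$. In Algorithm~\ref{alg_round}, $C_U$ and $C_2$ are sufficiently large constants, chosen in that order.

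\begin{algorithm}[ht]
\caption{Select a rounding, then release}\label{alg_round}
\begin{algorithmic}[1]
\Require A large server $s_0$. It reserves half of its units, rounded down, for round two.
\State Set $k=pr\wedge\lfloor\kappa/(C_2\Lambda^4)\rfloor$, $h=\lceil pr/k\rceil$, $R=80\sigma h$ and $U=\lceil C_U\Lambda\rceil$. Split the $pr$ entries into $k$ nonempty blocks of size at most $h$. Write $\Theta^b$ for block $b$ of $\Theta$.
\State For $b\in[k]$ and $j\in[U]$, publicly draw independent random roundings $\rd_{bj}$ of radius $R$. Attach independent uniform signs $\chi_{bjv}(z)$, $v\in[U]$, to every center $z$.
\State \emph{Round one.} A valid unit forms the vector $\{\chi_{bjv}(\rd_{bj}(\Theta^b))\}_{b,j,v}$, and an invalid unit forms the zero vector. Server $s$ averages over its $n_s'$ unreserved units, adds independent $N(0,16U^2k\Lambda/(n_s'\epsilon_s)^2)$ noise to each entry, and publishes the result $M_s$.
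\State Set $\widehat\mu=\sum_s(\kappa_s/\kappa)M_s$. For each $b$, choose $j(b)$ to maximize $\sum_v\widehat\mu_{bjv}^2$.
\State \emph{Round two.} In block $b$, each valid reserved unit votes for $\rd_{b,j(b)}(\Theta^b)$. Let $\widehat z_b$ be the winning center, and let $g_b$ be the largest vote count minus the second largest.
\State If $\min_bg_b+\Lap(2/\epsilon_{s_0})>2+2\Lambda/\epsilon_{s_0}$, server $s_0$ publishes the matrix $\widehat B$ with blocks $\widehat z_b$. Otherwise it publishes $\widehat B=0$.
\Ensure $\widehat\beta=\widehat B\Phi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_round}
Suppose that Assumption~\ref{ass} and \eqref{eq_standing} hold. Let $p$ be fixed, so that all constants, including $C_0$, may depend on it. Suppose that $n_s\ge p$ for all $s$, $\cL\ne\emptyset$, $\kappa\ge C_2\Lambda^4$ and $r^3\le m$. Algorithm~\ref{alg_round} is a two-round FDP protocol, and with probability at least $1-\delta$,
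\[
\|\widehat\beta-\beta\|_{L^2}^2\lesssim\frac rm+\frac{\Lambda^4r^2}{m\kappa}+r^{-2\alpha}.
\]
\end{theorem}

\subsection{Optimality and the gain from combining servers}
\begin{theorem}\label{thm_minimax}
Suppose that Assumption~\ref{ass} and \eqref{eq_standing} hold.
\begin{enumerate}
\item If all servers are small, then $\cR\asymp_{\log}1\wedge(r_*^{-2\alpha}+\kappa^{-2\alpha})$.
\item We have $\cR\asymp_{\log}1\wedge r_*^{-2\alpha}$ under any one of the following conditions:
\begin{enumerate}
\item $m\le\kappa^{2\alpha+1}$;
\item $\kappa_\cL\ge\kappa/2$, which holds when all servers are large;
\item $p$ is fixed, $n_s\ge p$ for all $s$, and at least one server is large.
\end{enumerate}
\end{enumerate}
\end{theorem}

Going from part 1 to part 2(c) can require a negligible number of additional subjects.

\begin{corollary}\label{cor}
Fix $p$ and let $K\to\infty$. Take $m=\lceil K^{2\alpha+2}\rceil$, $\delta=K^{-6\alpha-12}$ and all $\epsilon_s=1$. Let $\cA$ consist of $K$ servers with $p$ subjects each. Let $\cB$ consist of one server with $\lceil C_0p\Lambda\rceil=O(\log K)$ subjects. Under Assumption~\ref{ass}, the minimax risks of the three federations satisfy
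\[
\cR(\cA)\asymp_{\log}K^{-2\alpha},\qquad\cR(\cB)\asymp_{\log}K^{-2\alpha},\qquad\cR(\cA\cup\cB)\asymp_{\log}K^{-2\alpha-\frac{\alpha}{\alpha+1}}.
\]
The last rate is attained in two rounds. Every protocol in which $\cB$ ignores the messages of $\cA$, and so every one-round protocol, has worst-case risk $\gtrsim_{\log}K^{-2\alpha}$.
\end{corollary}

\section{Conclusions}
Under FDP, the VCM has an error floor when all servers are small, and this floor is absent when all are large. For fixed $p$ and $n_s\ge p$, one large server suffices to remove it, but only through interaction can that server benefit from the others.

Some cases remain open when $m>\kappa^{2\alpha+1}$ and $\kappa_\cL<\kappa/2$. One is that the largest value of $n_s\epsilon_s$ lies between our two thresholds, which differ by a constant factor. Another is a mixed federation in which $p$ grows or some servers have fewer than $p$ subjects. We have not optimized the powers of $\Lambda$, and we do not claim that Algorithms~\ref{alg_ptr} and~\ref{alg_round} run in polynomial time.

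\appendix
\section*{Appendices}
Appendix~\ref{app_lit} discusses earlier work. Appendices~\ref{app_general} and~\ref{app_large} prove the results of Sections~\ref{sec_general} and~\ref{sec_large}. Appendix~\ref{app_tech} states the standard tools that we use.

For a random vector $\zeta$ and $q\ge2$, write $\|\zeta\|_{(q)}=(\E|\zeta|^q)^{1/q}$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $\delta^{c}$, where $c$ can be made any fixed number by enlarging the other constants. Each proof uses $O(N^2\Lambda^2)$ such events, so by \eqref{eq_standing} they hold together with probability at least $1-\delta$. Markov's inequality with $q\asymp\Lambda$ shows that $|\zeta|\le e\|\zeta\|_{(q)}$ w.h.p.

\section{Connections with relevant literature}\label{app_lit}
The model and the privacy notion are those of \citet{XLY24}. \citet{SAR26} study user-level private longitudinal regression with constant coefficients and time-varying covariates, where each subject can fit the whole regression. In the VCM a subject sees only one linear combination of the coefficient functions.

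Minimax rates for heterogeneous servers are known for nonparametric regression \citep{CCV24a} and functional mean estimation \citep{CCV24b}. These papers treat one-round protocols. The contributions of the servers add at each resolution level, and weighted averaging is optimal. Corollary~\ref{cor} shows that every one-round protocol can be polynomially suboptimal in the VCM.

\citet{KBY24} discovered error floors governed by metric entropy under user-level local privacy, including for Sobolev densities. Our term $\kappa^{-2\alpha}$ is a floor of that kind. What we add is its form for federated regression with growing dimension, the server size at which it vanishes, and its removal by a single server.

The combination of local users with a small curator is known as the hybrid model. \citet{ADK20} obtain constant-factor gains for a univariate mean. \citet{BKNSS19} obtain large gains under pure DP for tasks built from parities, thresholds and selection. In one of their tasks the local users must speak first, which is the closest precedent we know for Corollary~\ref{cor}. Our separation holds under approximate DP, concerns squared error in a regression model, and has matching bounds.

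Several tools are borrowed. Clipping at the scale of the current error appears in \citet{VTJ22}, and coupling with an unclipped iteration in \citet{BGD24}. \citet{ISSP24} give an efficient stable form of least squares, which needs $n\gtrsim p\Lambda^2/\epsilon^2$. We give up efficiency to reach $n\gtrsim p\Lambda/\epsilon$. Algorithm~\ref{alg_round} uses the sign sketch of \citet{AMS99} and the stable release of \citet{TS13}. Using shared randomness to make users agree before a private release goes back at least to \citet{GKM21}. The idea that we believe to be new is the blockwise selection of that randomness by other servers. The lower bound combines the score argument of \citet{CWZ23} and \citet{CCV24a}, in the multi-round form of \citet{XLY24}, with the logarithmic Sobolev method of \citet{ALPC19} and privacy amplification for mixtures \citep{BBG18,KV18}.

\section{Technical details for Section~\ref{sec_general}}\label{app_general}
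\subsection{Proof of Theorem~\ref{thm_gd}}
\begin{proof}
Write $J=J(r)$ and $a=1+r/m$. Since $a\le J\le N/p$, we have $pr\le Nm$. The subject weights sum to one and are at most $1/(pJ)\le1/(2T)$. We can thus fill $T-1$ sets greedily to weights in $[1/(2T),1/T)$ and put the remaining subjects in the last set. Each clipped sum has sensitivity $2\tau_t$, so privacy follows from Lemma~\ref{lem_dp}(a).

\medskip\noindent\textbf{Step 1: The unclipped iteration.}
We analyze the iteration without clipping and show that its gradients never exceed the radii $\tau_t$. On that event it coincides with the algorithm. For $i\in\mathcal I_t$ on server $s$, let $\omega_i=w_s/W_t\lesssim\Lambda/(pJ)$, so that $\sum_{i\in\mathcal I_t}\omega_i=1$. Define positive semidefinite operators on $\R^{p\times r}$ by $H_iA=G_iG_i^\top A\Gamma_i$ and $\bar H_t=\sum_{i\in\mathcal I_t}\omega_iH_i$.

Let $E_t=B_t-B$. By Lemma~\ref{lem_approx}, the gradient of subject $i$ is $H_iE_t-G_iv_i^\top$. Therefore
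\begin{equation}\label{eq_rec}
E_t=P_{0,t}E_0+\rho\sum_{l<t}P_{l+1,t}(\zeta_l-Z_l),\qquad P_{l,t}=(I-\rho\bar H_{t-1})\cdots(I-\rho\bar H_l),
\end{equation}
where $P_{t,t}=I$, $\zeta_l=\sum_{i\in\mathcal I_l}\omega_iG_iv_i^\top$, and $Z_l$ is the aggregated Gaussian noise. Since $J_s(r)\le n_s^2\epsilon_s^2/(p^2r)$, the entries of $Z_l$ have variance at most
\[
64T^2\tau_l^2\Lambda\sum_s\frac{J_s(r)^2}{n_s^2\epsilon_s^2J^2}\lesssim\frac{\Lambda^3\tau_l^2}{p^2rJ}.
\]

\noindent\textbf{Step 2: Contraction.}
We have $|\Phi|^2\le2r$, so $\operatorname{tr}\Gamma_i\le2r$, and Lemma~\ref{lem_conc}(a) gives $\|\Gamma_i\|_\op\le C\Lambda a$ w.h.p. On this event,
\begin{equation}\label{eq_H}
\|H_i\|_\op\lesssim p\Lambda a,\qquad|H_i|=|G_i|^2|\Gamma_i|\lesssim p\sqrt{\Lambda ar}.
\end{equation}
The spectrum of $\E H_i$ lies in $[L^{-2},L^2]$. Since $G_i$ and $\Gamma_i$ are independent, setting $H_i$ to zero off this event lowers its mean by an operator of norm at most $2Lr\delta^c\le0.1L^{-2}$. Apply Lemma~\ref{lem_conc}(a) to the truncated operators $\omega_iH_i$, whose norms are $O(\Lambda^2a/J)$. For large $C_1$, the spectrum of $\bar H_t$ lies w.h.p.\ in $[1/(2L^2),2L^2]$. Hence $\|P_{l,t}\|_\op\le\lambda^{2(t-l)}$.

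\medskip\noindent\textbf{Step 3: No clipping occurs.}
Let $A$ be a linear map independent of $Z_l$ and of the data in $\mathcal I_l$. By Lemma~\ref{lem_approx}, the matrices $G_iv_i^\top$ are centered, have covariance operators of norm $O(1/m)$, and satisfy $\|G_iv_i^\top\|_{(q)}\lesssim\sqrt{qpr/m}$. Lemma~\ref{lem_conc}(c) with $q\asymp\Lambda$ and the Gaussian moment bound give, w.h.p.,
\begin{equation}\label{eq_A}
|A\zeta_l|\lesssim\frac{\Lambda^{3/2}|A|}{\sqrt{pJm}}+\frac{\Lambda^{5/2}\|A\|_\op}{J}\sqrt{\frac r{pm}},\qquad
|AZ_l|\lesssim\frac{\Lambda^2|A|\tau_l}{p\sqrt{rJ}}.
\end{equation}
For $i\in\mathcal I_t$ and $l<t$, take $A=H_iP_{l+1,t}$, which depends only on later batches. By \eqref{eq_H} and $J\ge C_1\Lambda^5a$, both bounds are $O(C_1^{-1/2}\lambda^{2(t-l-1)}\tau_l)$. Because $\tau_l\le\lambda^{l-t}\tau_t$,
\begin{equation}\label{eq_geo}
\sum_{l<t}\lambda^{2(t-l-1)}\tau_l\lesssim\tau_t .
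\end{equation}
Also $|E_0|\lesssim1$, $\|H_i\|_\op\lesssim pr$, and $|G_iv_i^\top|\lesssim\sqrt{pr\Lambda/m}$ w.h.p. Thus \eqref{eq_rec} yields
\[
|H_iE_t-G_iv_i^\top|\le C\big(pr\lambda^{2t}+\sqrt{pr\Lambda/m}\big)+CC_1^{-1/2}\tau_t\le\tau_t
\]
once $C_R$ and $C_1$ are large enough.

\medskip\noindent\textbf{Step 4: The final error.}
Since $\lambda^T\le\delta$ and $pr\le Nm$, we have $\tau_T\lesssim\sqrt{pr\Lambda/m}$. Apply \eqref{eq_A} with $A=P_{l+1,T}$, using $|A|\le\sqrt{pr}\|A\|_\op$, and sum by \eqref{eq_geo}. This gives
\[
|E_T|\lesssim\delta^2+\Lambda^{5/2}\sqrt{r/(mJ)}\lesssim\Lambda^{5/2}\sqrt{r/(mJ)}.
\]
The bias bound of Lemma~\ref{lem_approx} completes the first claim.

For the second claim, the zero estimator has risk $O(1)$ by \eqref{eq_total}. Let $\Lambda_*=2C_1\Lambda^5$ and $r=\lfloor r_*\wedge(\kappa/\Lambda_*)\rfloor$. If $r<\Lambda_*$, then $r_*\wedge\kappa\le2\Lambda_*^2$ and the zero estimator suffices. Otherwise \eqref{eq_J} gives $J(r)\ge\Lambda_*$, and $mJ(r)/r\ge r_*^{2\alpha}\ge\Lambda_*$. The first claim then applies and gives the required error with probability $1-\delta$. Finally, project the estimator onto the $L^2$ ball of radius $L^{3/2}$, which contains $\beta$. The failure event then contributes $O(\delta)$ to the risk, and $\delta\le r_*^{-2\alpha}$ because $r_*^{2\alpha+1}\le Nm$.
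\end{proof}

\subsection{Proof of Theorem~\ref{thm_low}}
\begin{proof}
We bound the Bayes risk under a fixed prior, so we may condition on the public randomness. Let $r=\lceil1\vee r_\cB\vee\kappa_\cA\rceil$ and $u=r^{-\alpha-1/2}$. Write $Z_\cA$ and $Z_\cB$ for the messages of the two sets of servers. By hypothesis, all of $Z_\cB$ can be generated before $Z_\cA$.

\medskip\noindent\textbf{Step 1: Construction of a class of distributions.}
Let $V$ be the $p\times p$ cosine matrix with $V_{j1}=1$ and $V_{jk}=\sqrt2\cos\{\pi(k-1)(j-1/2)/p\}$ for $k\ge2$. Then $V^\top V=VV^\top=pI$. Let $G_i^\top$ be a uniformly chosen row of $V$, let $X_{ij}$ be uniform, and let $\xi_{ij}$ be standard normal.

For $\gamma\in[-u,u]^{p\times r}$ with rows $\gamma_j^\top$, set $\beta=p^{-1}V^\top\gamma\Phi$. A subject who draws row $j$ has the curve $\gamma_j^\top\Phi$, and $\|\gamma_j^\top\Phi\|_\alpha^2\le u^2r^{2\alpha+1}=1$. So Assumption~\ref{ass} holds. If $\widehat\gamma$ collects the first $r$ Fourier coefficients of $V\widehat\beta$, then
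\begin{equation}\label{eq_loss}
\|\widehat\beta-\beta\|_{L^2}^2\ge\frac1p\sum_{j=1}^p|\widehat\gamma_j-\gamma_j|^2.
\end{equation}
Draw the entries of $\gamma$ independently from the density $u^{-1}\cos^2\{\pi x/(2u)\}$ on $(-u,u)$.

\medskip\noindent\textbf{Step 2: The information in $Z_\cB$.}
Fix $\gamma$. The score $\psi_i\in\R^{p\times r}$ of subject $i$ equals $\sum_{l\le m}\xi_{il}\Phi(X_{il})^\top$ in the row drawn by the subject and vanishes elsewhere. It is centered with covariance operator $(m/p)I$. By Lemma~\ref{lem_conc}(b), $\|\psi_i\|_{(4)}\lesssim\sqrt{mr}$.

Consider one message $Z$, computed with budget $\epsilon$ from a batch of size $b$, and condition on the earlier messages. The batch is independent of them, so the conditional score of $Z$ is $\bar\psi(Z)=\E(\sum_i\psi_i\mid Z)$. Put $\iota=\E|\bar\psi|^2=\sum_i\E\langle\bar\psi,\psi_i\rangle$. Jensen's inequality and Lemma~\ref{lem_conc}(b) give $\iota\le bmr$ and $\|\bar\psi\|_{(4)}\lesssim\sqrt{bmr}$.

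Let $P$ be the joint law of $Z$ and the record of subject $i$, and let $Q$ be the product of its marginals. Replacing that record by an independent copy in the input of the mechanism turns $P$ into $Q$, so they are $(\epsilon,\delta)$-close. Their densities satisfy
\[
|dP-dQ|\le(e^\epsilon-1)\,dQ+(dP-e^\epsilon dQ)_++(dQ-e^\epsilon dP)_+ .
\]
The last two measures have mass at most $\delta$ and are bounded by $P$ and $Q$, respectively. For $F=\langle\bar\psi,\psi_i\rangle$ we have $\E_QF=0$ and $\E_QF^2=\iota m/p$. Under either law, the $L^2$ norm of $F$ is at most $\|\bar\psi\|_{(4)}\|\psi_i\|_{(4)}$. Using $e^\epsilon-1\le2\epsilon$ and the Cauchy--Schwarz inequality, and summing over $i$, we get
\[
\iota\le2b\epsilon\sqrt{\iota m/p}+C\sqrt\delta\,b^{3/2}mr,\qquad\text{so}\qquad\iota\le4b^2\epsilon^2m/p+2C\sqrt\delta\,b^{3/2}mr .
\]
The conditional scores of successive messages are martingale differences. Hence the Fisher information of $Z_\cB$ has trace at most
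\[
\sum_{s\in\cB}\Big(n_smr\wedge\frac{4n_s^2\epsilon_s^2m}{p}\Big)+2C\sqrt\delta N^{3/2}mr\le4prmJ_\cB(r)+2Cr\lesssim pr^{2\alpha+2},
\]
where we used \eqref{eq_standing} and $r\ge r_\cB$.

Let $I_j=I(\gamma_j;Z_\cB\mid\gamma_{-j})$ be the conditional mutual information. The negative logarithm of the prior density has Hessian at least $\pi^2/(2u^2)$ times the identity. Apply Lemma~\ref{lem_lsi} to the likelihood of $Z_\cB$ as a function of $\gamma_j$. This function is smooth and positive, being a conditional expectation of Gaussian likelihood ratios. Integrating over the transcript and $\gamma_{-j}$, and summing over $j$, gives
\begin{equation}\label{eq_MI}
\sum_{j=1}^pI_j\lesssim u^2pr^{2\alpha+2}=pr.
\end{equation}

\noindent\textbf{Step 3: The small servers.}
Fix $\gamma$, $j$ and $Z_\cB$. Let $\gamma^{(j)}$ be $\gamma$ with row $j$ set to zero. The laws of one subject under $\gamma$ and $\gamma^{(j)}$ have the forms $(1-1/p)P_0+P_1/p$ and $(1-1/p)P_0+P_1'/p$.

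Fix a message of a server $s\in\cA$, the earlier messages, an event for this message, and the laws of all but one subject in its batch. Let $x_0,x_1,x_1'$ be the probabilities of the event when the remaining subject is drawn from $P_0,P_1,P_1'$. Let $x,x'$ be the probabilities under the two mixtures. Privacy gives $x_1\le e^{\epsilon_s}(x_0\wedge x_1')+\delta$, and $x_0\wedge x_1'\le x'$. Hence
\[
x-x'=\frac{x_1-x_1'}{p}\le\frac{(e^{\epsilon_s}-1)x'+\delta}{p},\qquad\text{so}\qquad x\le e^{2\epsilon_s/p}x'+\delta .
\]
The same holds with the roles exchanged.

Now change the $b$ subjects of the batch one at a time. Since the server is small, $e^{2b\epsilon_s/p}\le\delta^{-1/3}$. The conditional laws of the message under $\gamma$ and $\gamma^{(j)}$ are therefore $(2b\epsilon_s/p,\,b\delta^{2/3})$-close. Over all messages of $\cA$, the squares of the first parameters sum to at most $4\kappa_\cA\le4r$. The second parameters sum to at most $N\delta^{2/3}\le1/8$. By Lemma~\ref{lem_dp}(b) with $\delta'=1/8$, the laws of $Z_\cA$ given $Z_\cB$ under $\gamma$ and $\gamma^{(j)}$ are $(7r,1/4)$-close.

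\medskip\noindent\textbf{Step 4: Combining the two bounds.}
Let $A$ be a large constant and $\eta=e^{-2A}/\sqrt{2\pi e}$. Define $\mathcal E_j=\{|\widehat\gamma_j-\gamma_j|\le\eta u\sqrt r\}$. Let $q_j(\gamma,Z_\cB)$ be the probability of $\mathcal E_j$ when $Z_\cA$ is generated under $\gamma^{(j)}$ instead of $\gamma$. By Step 3,
\[
\PP(\mathcal E_j\mid\gamma,Z_\cB)\le e^{7r}q_j(\gamma,Z_\cB)+1/4.
\]
Let $Q_j$ be the product of the laws of $\gamma_j$ and $(\gamma_{-j},Z_\cB)$. Under $Q_j$, the estimator in the definition of $q_j$ is independent of $\gamma_j$. The density of $\gamma_j$ is at most $u^{-r}$, and a ball of radius $\eta u\sqrt r$ in $\R^r$ has volume at most $(\eta u\sqrt{2\pi e})^r$. Thus $\E_{Q_j}q_j\le e^{-2Ar}$, and $Q_j(q_j>e^{-Ar})\le e^{-Ar}$.

The Kullback--Leibler divergence of the true law of $(\gamma,Z_\cB)$ from $Q_j$ is $I_j$. Data processing then gives $\PP(q_j>e^{-Ar})\le(I_j+\log2)/(Ar)$. With \eqref{eq_MI},
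\[
\frac1p\sum_j\PP(\mathcal E_j)\le\frac CA+e^{(7-A)r}+\frac14\le\frac12
\]
for $A$ large enough. By \eqref{eq_loss}, the Bayes risk is at least $\eta^2u^2r/2\gtrsim r^{-2\alpha}$.
\end{proof}

\subsection{Auxiliary results}
\begin{lemma}\label{lem_approx}
Let $f_i=G_i^\top(\beta-B\Phi)$ and $v_i=y_i-\Gamma_iB^\top G_i$. Almost surely,
\[
|B|\lesssim1,\qquad|B^\top G_i|\lesssim1,\qquad\|\beta-B\Phi\|_{L^2}\lesssim r^{-\alpha},\qquad\|f_i\|_\infty\lesssim r^{1/2-\alpha}.
\]
Given $G_i$, the vector $v_i$ is centered, $\E v_iv_i^\top\preceq(C/m)I$, and $\|v_i\|_{(q)}\lesssim\sqrt{qr/m}$.
\end{lemma}
\begin{proof}
Let $f$ have Fourier truncation $f^r$ and $L^2(f_X)$-projection $\Pi f$, both of order $r$. Then $\|f-\Pi f\|_{L^2}\le L\|f-f^r\|_{L^2}\le Lr^{-\alpha}\|f\|_\alpha$. By the Cauchy--Schwarz inequality,
\[
\|f-\Pi f\|_\infty\le\|f-f^r\|_\infty+\sqrt{2r}\,\|f^r-\Pi f\|_{L^2}\lesssim r^{1/2-\alpha}\|f\|_\alpha .
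\]
Apply these bounds to $G_i^\top\beta$ and to each $\beta_k$, and use \eqref{eq_total}. This proves the four displayed bounds.

Next, $v_i=m^{-1}\sum_j\Phi(X_{ij})\{\xi_{ij}+f_i(X_{ij})\}$. Given $G_i$, the summands are independent. They are centered because $f_i$ is orthogonal to $\Phi$ in $L^2(f_X)$. Their covariances are bounded by $C\,\E\Phi\Phi^\top\preceq CL\,I$, and their coordinates have bounded sub-Gaussian norms. Each coordinate of $v_i$ thus has $L^q$ norm $O(\sqrt{q/m})$, and Minkowski's inequality finishes the proof.
\end{proof}

\section{Technical details for Section~\ref{sec_large}}\label{app_large}
\subsection{Proof of Theorem~\ref{thm_ptr}}
\begin{proof}
In Steps 1--3 we consider one large server and omit its index.

\medskip\noindent\textbf{Step 1: Privacy.}
Let $D,D'$ be neighbors. The function $\mathrm{dist}$ has sensitivity one, so the test is $(\epsilon/2,0)$-DP. If $D$ is stable, the two noisy fits are $(\epsilon/2,\delta)$-close by Lemma~\ref{lem_dp}(a), and basic composition applies. If $D$ is unstable, it passes the test with probability at most $\delta$, and its probability of failing is at most $e^{\epsilon/2}$ times that of $D'$. In both cases $\PP_D(M\in\cdot)\le e^\epsilon\PP_{D'}(M\in\cdot)+\delta$.

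\medskip\noindent\textbf{Step 2: Least squares on the observed data.}
Since $n\ge C_0p\Lambda$, Lemma~\ref{lem_conc}(a) gives $\Sigma=\sum_iG_iG_i^\top\succeq nI/(2L)$ w.h.p. Condition on covariates with this property. Write $c_i=\bar B^\top G_i+e_i$ as in Lemma~\ref{lem_smooth}. The least squares estimate is $B^\circ=\bar B+\sum_i\Sigma^{-1}G_ie_i^\top$, and $\sum_i|\Sigma^{-1}G_i|^2=\operatorname{tr}\Sigma^{-1}\le1$. Each residual $c_i-B^{\circ\top}G_i$ is a linear combination of the $e_j$. Its coefficients form a row of an orthogonal projection, so their squares sum to at most one. By Lemmas~\ref{lem_smooth} and~\ref{lem_conc}(b), for large $C_R$ we have w.h.p.
\begin{equation}\label{eq_good}
|B^\circ-B|\le\tau,\qquad\max_i|c_i-B^{\circ\top}G_i|\le\tau .
\end{equation}
In particular $\nabla F_D(B^\circ)=0$ for the observed dataset $D$.

\medskip\noindent\textbf{Step 3: Stability.}
Let $k=\lceil C\Lambda/\epsilon\rceil$, with $C$ so large that the test passes w.h.p.\ when $\mathrm{dist}(D)\ge k$. Choose $C_0$ so that $n>16L^3kp$. Each summand of the objective has a gradient of norm at most $g=2L\tau\sqrt p$. On the ball $\mathcal N=\{A:|A-B^\circ|\le\tau/(L\sqrt p)\}$, every original residual has norm at most $2\tau$, so the original summands are quadratic there.

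Let $D'$ differ from $D$ in at most $k$ records. The function $F_{D'}$ is convex everywhere. On $\mathcal N$ it is strongly convex with modulus $n/(2L)-kL^2p\ge n/(4L)$. Moreover $|\nabla F_{D'}(B^\circ)|\le2kg$. Its minimizer over $\mathcal N$ is thus within distance
\[
\frac{8Lkg}{n}=\frac{16L^2k\tau\sqrt p}{n}<\frac{\tau}{L\sqrt p}
\]
of $B^\circ$. This point is interior to $\mathcal N$, so it is the unique global minimizer $\widehat B(D')$.

If $D'$ and $D''$ are neighbors, both within distance $k$ of $D$, then $|\nabla F_{D'}(\widehat B(D''))|\le2g$. Strong convexity gives $|\widehat B(D')-\widehat B(D'')|\le8Lg/n=\Delta$. Hence $\mathrm{dist}(D)\ge k$, and $\widehat B(D)=B^\circ$.

\medskip\noindent\textbf{Step 4: Aggregation.}
W.h.p.\ every large server passes its test. By \eqref{eq_good}, the weighted average of their fits is within $\tau$ of $B$. The noise of server $s$ has variance $O\{\tau^2\Lambda/(p\kappa_s)\}$ per entry, so the averaged noise has variance $O\{\tau^2\Lambda/(p\kappa_\cL)\}$ per entry. Its squared norm is $O(\Lambda^2\tau^2r/\kappa_\cL)$ w.h.p. Substitute the value of $\tau$ and add the bias from Lemma~\ref{lem_approx}.
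\end{proof}

\subsection{Proof of Theorem~\ref{thm_round}}
\begin{proof}
\textbf{Step 1: Privacy.}
Changing a subject changes at most one unit. The average in round one has sensitivity $2U\sqrt k/n_s'$, so Lemma~\ref{lem_dp}(a) applies. In round two each vote count changes by at most one. Thus $\min_bg_b$ has sensitivity two, and the test is $(\epsilon_{s_0},0)$-DP. If $\min_bg_b>2$ on a dataset, every neighbor has the same winners, and on both datasets the message is the same function of the test result. If $\min_bg_b\le2$, the test passes with probability at most $\delta$, and we argue as in the previous proof. This covers any fixed rule for ties and empty votes. The two rounds use disjoint subjects.

\medskip\noindent\textbf{Step 2: The units.}
Units are i.i.d.\ across all servers. Expanding the determinant and using the independence of the rows gives $\E\det(\mathbf G)^2=p!\det(\E G_1G_1^\top)\ge L^{-p}$. The determinant is bounded, so a unit is valid with probability $\pi_0\gtrsim1$. For a valid unit, $\|\mathbf G^{-1}\|_\op\lesssim1$ by Cramer's rule. Since $\Theta-B=\mathbf G^{-1}(\mathbf C-\mathbf GB)$, Lemma~\ref{lem_smooth} shows that each entry has conditional mean square at most $\sigma^2=C/m$. Consequently, with $B^b$ denoting block $b$ of $B$,
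\begin{equation}\label{eq_block}
\E(|\Theta^b-B^b|\mid\text{valid})\le\sigma\sqrt h .
\end{equation}

\noindent\textbf{Step 3: A good rounding exists in every block.}
Given the roundings, let $w_{bj}(z)$ be the probability that a unit is valid and $\rd_{bj}(\Theta^b)=z$. Then $\sum_zw_{bj}(z)=\pi_0$. Put $Q_{bj}=\sum_zw_{bj}(z)^2$.

By Lemma~\ref{lem_round} and \eqref{eq_block}, the probability that $\rd_{bj}(\Theta^b)\ne\rd_{bj}(B^b)$, given validity and averaged over the rounding, is at most $2\sigma h/R=1/40$. By Markov's inequality, each rounding has probability at least $1/2$ of satisfying $\max_zw_{bj}(z)\ge0.95\pi_0$. For large $C_U$ it follows that $\max_jQ_{bj}\ge0.9\pi_0^2$ w.h.p.

\medskip\noindent\textbf{Step 4: Round one finds a good rounding.}
Given the public randomness, coordinate $(b,j,v)$ of a unit's vector has mean $\mu_{bjv}=\sum_zw_{bj}(z)\chi_{bjv}(z)\in[-1,1]$. Over the random signs, the variables $\mu_{bjv}^2$, $v\in[U]$, are independent with mean $Q_{bj}$. For large $C_U$, Hoeffding's inequality gives $|U^{-1}\sum_v\mu_{bjv}^2-Q_{bj}|\le\pi_0^2/40$ w.h.p.

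Given the public randomness, $\widehat\mu_{bjv}-\mu_{bjv}$ is centered and sub-Gaussian. Since $n_s'\epsilon_s\gtrsim\sqrt{\kappa_s}$, its variance proxy is at most a constant times
\[
\sum_s\frac{\kappa_s^2}{\kappa^2}\Big(\frac1{n_s'}+\frac{U^2k\Lambda}{n_s'^2\epsilon_s^2}\Big)\lesssim\frac1{\sqrt\kappa}+\frac{k\Lambda^3}{\kappa}\lesssim\frac1{\sqrt{C_2}\,\Lambda}.
\]
For large $C_2$, we get $|\widehat\mu_{bjv}-\mu_{bjv}|\le\pi_0^2/120$ w.h.p., and so $|\widehat\mu_{bjv}^2-\mu_{bjv}^2|\le\pi_0^2/40$. Thus $U^{-1}\sum_v\widehat\mu_{bjv}^2$ is within $\pi_0^2/20$ of $Q_{bj}$, and $Q_{b,j(b)}\ge0.8\pi_0^2$.

Because $Q_{bj}\le\pi_0\max_zw_{bj}(z)$, each block has a center $z_b$ with $w_{b,j(b)}(z_b)\ge0.8\pi_0$. By \eqref{eq_block}, a valid unit has $|\Theta^b-B^b|>R$ with probability at most $1/80$. Some point within $R$ of $B^b$ is therefore rounded to $z_b$, which gives $|z_b-B^b|\le2R$.

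\medskip\noindent\textbf{Step 5: Round two releases these centers.}
The $n''\gtrsim C_0\Lambda/\epsilon_{s_0}$ reserved units are independent of everything used so far. In block $b$, the votes for $z_b$ minus the votes for all other centers have mean at least $0.6\pi_0n''$. For large $C_0$, Hoeffding's inequality shows that this difference is at least $0.5\pi_0n''$ w.h.p. Then $\widehat z_b=z_b$ and $g_b\ge0.5\pi_0n''$ for every $b$, and the test passes w.h.p. Since $h\le2pr/k$,
\[
|\widehat B-B|^2\le4kR^2\lesssim\frac{r^2}{km}\lesssim\frac rm+\frac{\Lambda^4r^2}{m\kappa}.
\]
Adding the bias from Lemma~\ref{lem_approx} completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm_minimax} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm_minimax}]
Theorem~\ref{thm_low} gives all the lower bounds. Theorem~\ref{thm_gd} gives the upper bound in part 1, and in part 2 whenever $r_*\le\kappa$. Each condition of part 2 implies $\kappa\ge1$, so by \eqref{eq_dense} this settles (a).

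For (b) and (c), suppose that $r_*>\kappa$ and take $r=\lfloor r_*\rfloor$. By \eqref{eq_dense}, $m>r_*^{2\alpha+1}\ge r^3$, and each of $r/m$, $r^2/(m\kappa)$ and $r^{-2\alpha}$ is $O(r_*^{-2\alpha})$. In case (b), apply Theorem~\ref{thm_ptr}. In case (c), apply Theorem~\ref{thm_round} if $\kappa\ge C_2\Lambda^4$. Otherwise $\kappa_\cL\ge1>\kappa/(C_2\Lambda^4)$, and Theorem~\ref{thm_ptr} suffices. The passage to expected risk is the same as at the end of the proof of Theorem~\ref{thm_gd}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For large $K$, condition \eqref{eq_standing} holds for all three federations. The servers in $\cA$ are small, and the server in $\cB$ is large. We have $\kappa_\cA=K$ and $\kappa_\cB\asymp\log^2K$, so all three federations are in the regime \eqref{eq_dense}. Part 1 of Theorem~\ref{thm_minimax} gives $\cR(\cA)$. Part 2 gives the rate $(m\kappa)^{-\alpha/(\alpha+1)}$ for the other two. For the union, $\kappa\ge C_2\Lambda^4$, so Algorithm~\ref{alg_round} attains it. The last claim is Theorem~\ref{thm_low}, since $r_\cB\asymp_{\log}K$.
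\end{proof}

\subsection{Auxiliary results}
\begin{lemma}\label{lem_smooth}
Let $r^3\le m$ and $q\ge2$. Given $G_i$, each coordinate of $c_i-B^\top G_i$ has $L^q$ norm $O(q/\sqrt m)$. Moreover, there is a deterministic matrix $\bar B$ with $|\bar B-B|^2\lesssim r/m$ such that, given $G_i$, the vector $e_i=c_i-\bar B^\top G_i$ is centered and $\|e_i\|_{(q)}\lesssim q\sqrt{r/m}$.
\end{lemma}
\begin{proof}
Let $\Omega=\{\Gamma_i\succeq I/(2L)\}$. Lemma~\ref{lem_conc}(a) gives $\PP(\Omega^c)\le2re^{-m/(20Lr)}\lesssim e^{-\sqrt m}$, so $\PP(\Omega^c)^{1/q}\lesssim q/\sqrt m$. Split $v_i=v^\xi+v^f$ into the contributions of $\xi_{ij}$ and of $f_i(X_{ij})$. Then
\[
c_i-B^\top G_i=\mathbf 1_\Omega\Gamma_i^{-1}v^\xi+\mathbf 1_\Omega\Gamma_i^{-1}v^f-\mathbf 1_{\Omega^c}B^\top G_i .
\]
Given the sampling times, coordinate $\ell$ of the first term is a linear combination of the $\xi_{ij}$. On $\Omega$ its squared coefficients sum to $(\Gamma_i^{-1})_{\ell\ell}/m\le2L/m$, so its $L^q$ norm is $O(\sqrt{q/m})$. For the second term, Lemmas~\ref{lem_approx} and~\ref{lem_conc}(b) give $\|v^f\|_{(q)}\lesssim\sqrt{qr/m}\,r^{1/2-\alpha}\le\sqrt{q/m}$, because $\alpha>1$. The third term has $L^q$ norm $O(q/\sqrt m)$. This proves the first claim.

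The sampling times and errors are independent of $G_i$, and the responses are linear in $G_i$. Hence $\E(c_i\mid G_i)=\bar B^\top G_i$ for a deterministic matrix $\bar B$. By Jensen's inequality and the first claim, $|\bar B-B|^2\le L\,\E|(\bar B-B)^\top G_i|^2\lesssim r/m$. Likewise $\|e_i\|_{(q)}\le2\|c_i-B^\top G_i\|_{(q)}\lesssim q\sqrt{r/m}$.
\end{proof}

\begin{lemma}[\citealp{CCGGP98}]\label{lem_round}
A random rounding of radius $R$ in dimension at most $h$ satisfies $\PP\{\rd(x)\ne\rd(y)\}\le2\sqrt h\,|x-y|/R$.
\end{lemma}
\begin{proof}
Let the dimension be $l\le h$, and let $O_x,O_y$ be the balls of radius $R$ about $x,y$. The earliest center in $O_x\cup O_y$ is uniform on that set, and the roundings agree if it lies in $O_x\cap O_y$. So the probability is at most $2\operatorname{vol}(O_x\setminus O_y)/\operatorname{vol}(O_x)$. Each line parallel to $x-y$ meets $O_x\setminus O_y$ in a set of length at most $|x-y|$. Thus $\operatorname{vol}(O_x\setminus O_y)\le|x-y|\nu_{l-1}R^{l-1}$, where $\nu_l$ is the volume of the unit ball in $\R^l$. Finally, $\nu_{l-1}/\nu_l\le\sqrt l$.
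\end{proof}

\section{Technical lemmas}\label{app_tech}
\begin{lemma}\label{lem_dp}
\textbf{(a)} \citep[Theorem A.1]{DR14} Let $\epsilon\le1$ and $\delta\le1/2$. If $|x-x'|\le\Delta$ and $\varsigma\ge2\Delta\sqrt{\log(1/\delta)}/\epsilon$, then $N(x,\varsigma^2I)$ and $N(x',\varsigma^2I)$ are $(\epsilon,\delta)$-close.

\textbf{(b)} \citep[heterogeneous composition]{KOV17} Consider two laws of a finite sequence. Suppose that, given any past, the two conditional laws of the $l$th term are $(\epsilon_l,\delta_l)$-close. Put $v=\sum_l\epsilon_l^2$. For every $\delta'\in(0,1)$, the two joint laws are $\big(v/2+\sqrt{2v\log(1/\delta')},\ \delta'+\sum_l\delta_l\big)$-close.
\end{lemma}

\begin{lemma}\label{lem_conc}
\textbf{(a)} \citep[a consequence of Theorem 5.1.1]{T15} Let $A_i$ be independent positive semidefinite $k\times k$ matrices with $\|A_i\|_\op\le R$. Suppose that the spectrum of $\sum_i\E A_i$ lies in $[\mu_-,\mu_+]$. With probability at least $1-2ke^{-x}$, the spectrum of $\sum_iA_i$ lies in $[0.6\mu_--Rx,\ 1.8\mu_++Rx]$.

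For independent centered random vectors $\zeta_i$ in a Euclidean space and $q\ge2$, the following Marcinkiewicz--Zygmund and Rosenthal inequalities hold with an absolute constant $C$ \citep[see, e.g.,][]{P94}.

\textbf{(b)} $\|\sum_i\zeta_i\|_{(q)}\le C\sqrt q\,(\sum_i\|\zeta_i\|_{(q)}^2)^{1/2}$.

\textbf{(c)} $\|\sum_i\zeta_i\|_{(q)}\le Cq\,\{(\sum_i\|\zeta_i\|_{(2)}^2)^{1/2}+(\sum_i\|\zeta_i\|_{(q)}^q)^{1/q}\}$.
\end{lemma}

\begin{lemma}[\citealp{BL00}]\label{lem_lsi}
Let $\mu$ be a probability measure with density $e^{-W}$ on an open convex set, where $\nabla^2W\succeq cI$ and $c>0$. For every smooth positive function $f$,
\[
\E_\mu(f\log f)-\E_\mu f\,\log\E_\mu f\le\frac1{2c}\,\E_\mu\frac{|\nabla f|^2}{f}.
\]
\end{lemma}

\end{document}
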